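\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OP}{O_{\Pb}}
\newcommand{\oP}{o_{\Pb}}

\begin{document}

\title{A sharp lower bound on occupation time fluctuations\\ of alternating renewal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}{\small
\noindent{\bf Abstract}\:\:
Let $\alpha(t)$ be the occupation time of an alternating renewal process whose sojourn times $D$ and $U$ may be dependent, but are not proportional. We determine exactly when $\alpha(t)$ is asymptotically Normal, allowing any deterministic centering and scaling and assuming no moments. This happens if and only if some combination $(1-p)D-pU$ has mean zero and lies in the Normal domain of attraction, and $m(t)=\E\min(D+U,t)$ satisfies $m(t^2)\sim m(t)$. Dependence can make the scale of the fluctuations smaller than $\sqrt t$, but only by a factor that varies slowly in $\log t$, and every nondecreasing such factor occurs. Thus $\sqrt{t/\log\log t}$ is a possible scale, and $\sqrt t/(\log t)^{\eps}$ is not. We also find all storage models for which the occupation time is asymptotically Normal.
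}\end{quotation}

\section{Introduction}
Consider a process $X(\cdot)$ that alternates between two disjoint sets $A$ and $B$. In each cycle it spends a time $D$ in $A$ and then a time $U$ in $B$. The cycles are i.i.d., but $D$ and $U$ may depend on each other. We study the {\it occupation time}
\[
\alpha(t)=\int_0^t 1_{\{X(s)\in A\}}\,\dd s .
\]
Starreveld, Bekker and Mandjes \cite[Thm.\ 3.2]{SBM} show that $\alpha(t)$ is asymptotically Normal on the scale $\sqrt t$ when $D$ and $U$ have finite variances and are not perfectly correlated. In their result positive correlation reduces the limiting variance, but the order of the fluctuations stays the same. We ask how far the theorem extends, and by how much dependence can reduce that order.

\paragraph{Scope \& contributions}
Throughout we exclude the case that $D$ is a constant multiple of $U$. Our first result is a lower bound. Suppose that $\alpha(t)-a_t=\OP(b_t)$, where $b_t$ is small compared with both $a_t$ and $t-a_t$, and $b_t=O(t^\gamma)$ for some $\gamma<1$. Then, for large $t$,
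\begin{equation}\label{intro}
b_t\ge \sqrt{t/\ell(\log t)}
\end{equation}
for some nondecreasing slowly varying function $\ell$.

Our second result is the necessary and sufficient condition for asymptotic normality stated in the abstract, with its analogue for stable limits of index greater than one. Only convergence of the one-dimensional distributions is assumed, and neither the centering nor the scaling is required to be regular.

Thirdly, we find all scales on which a Normal limit can occur. Among them is the right-hand side of (\ref{intro}), for every $\ell$, so the bound is sharp. A Normal limit on a scale $o(\sqrt t)$ is impossible when $D$ and $U$ are independent. Whenever it occurs, $\alpha(t)/t$ fails to converge almost surely.

\paragraph{Relation to existing literature}
Limit laws for $\alpha(t)$ go back to Tak\'acs, who treated independent sojourn times in \cite{Tak59} and dependent ones in \cite{Tak74}. For independent integer-valued sojourn times, C\'enac et al.\ \cite{Cen} obtain functional limits from the assumption that $(1-p)D-pU$ lies in a stable domain of attraction. These results, like that of \cite{SBM}, give sufficient conditions.

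The closest general results concern regenerative processes with a finite mean cycle length. For these, Glynn and Whitt \cite{GW93,GW02} show that the central limit theorem with linear centering and scale $\sqrt t$ holds exactly when the centered cycle integral has mean zero and finite variance; see also Janson \cite[Thm.\ 1.4]{Jan}. For occupation times we remove the restrictions on the mean, the centering and the scale. It turns out that a finite mean is not necessary, even on the scale $\sqrt t$. Janson also exhibits a gap between the weak and the strong law, but in his finite-mean setting that gap does not arise for occupation times.

Scales below $\sqrt t$ are familiar for {\it integrable} additive functionals of null recurrent processes \cite{DK,Kes,Kas}, where the number of cycles is sublinear. Our examples use the same mechanism. The difference is that $1_A-p$ is bounded away from zero, so the unfinished cycle contributes to the fluctuations. This is what limits the gain in (\ref{intro}). The relevant intuition is due to Erickson \cite{Eri}: for tails of index one and infinite mean, $m(\text{age at time }t)/m(t)$ is asymptotically uniform. Our proof uses Uchiyama's extension \cite{Uch} of Erickson's renewal theorem. The uncentered limit laws of Darling and Kac \cite{DK} and Lamperti \cite{Lam} belong to a different regime, which we do not consider.

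\paragraph{Organization}
Section \ref{sec:model} fixes the model and lists the known results that we use. Section \ref{sec:results} states our results. The lower bound is proved in Section \ref{sec:lower} and the characterization of limit laws in Section \ref{sec:limit}. Section \ref{sec:sharp} contains the constructions, and Section \ref{sec:levy} treats storage models. An elementary random walk estimate is proved in the appendix.

\section{Model and Applications}\label{sec:model}

\subsection{Model description}
Let $(D_i,U_i)_{i\ge1}$ be i.i.d.\ copies of a vector $(D,U)$ with values in $(0,\infty)^2$. The process starts in $A$, and its successive sojourn times are $D_1,U_1,D_2,U_2,\ldots$. Put $C=D+U$ and $\beta(t)=t-\alpha(t)$. Our standing assumption is that
\begin{equation}\label{NP}
D/C\ \text{ is not almost surely constant.}
\end{equation}
This is weaker than the exclusion of perfect correlation in \cite{SBM}. Write
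\[
X_n=\sum_{i=1}^nD_i,\qquad Y_n=\sum_{i=1}^nU_i,\qquad T_n=X_n+Y_n,\qquad N(t)=\max\{n\ge0:T_n\le t\}.
\]
For $p\in[0,1]$ let $W(p)=(1-p)D-pU$. Its copies $W_i(p)$ have partial sums $S_n(p)=X_n-pT_n$. Then
\begin{equation}\label{dec}
\alpha(t)-pt=S_{N(t)}(p)+H_t(p),\qquad H_t(p)=(t-T_{N(t)})\wedge D_{N(t)+1}-p\,(t-T_{N(t)}).
\end{equation}
Here $H_t(p)$ is the contribution of the unfinished cycle. We abbreviate $W^*_t(p)=W_{N(t)+1}(p)$.

For a positive random variable $\xi$ let $m_\xi(x)=\E[\xi\wedge x]$, and put $m=m_C$. The function $x/m(x)$ is continuous and nondecreasing, with limits $1$ at $0$ and $\infty$ at $\infty$. We set
\[
n(t)=\lfloor t/m(t)\rfloor ,
\]
and for $n\ge2$ we choose $t_n$ with $t_n/m(t_n)=n$.

A {\it normalization} is a pair of deterministic functions $(a_t,b_t)$ with $b_t>0$. We call it {\it interior} if
\[
\min\{a_t,\,t-a_t\}/b_t\to\infty\qquad(t\to\infty).
\]
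An example is $a_t=pt$ with $0<p<1$ and $b_t=o(t)$. Suppose that $(\alpha(t)-a_t)/b_t$ converges to a law whose support is unbounded in both directions, such as the Normal law. Then the normalization is automatically interior, because $0\le\alpha(t)\le t$.

\subsection{Storage models}\label{sec:storage}
Let $Q(\cdot)$ be the content of a store that is drained at unit rate and fed by a driftless subordinator with L\'evy measure $\Pi\ne0$. Assume that the load $\rho=\int x\,\Pi(\dd x)$ is at most $1$. Fix $\tau>0$, and take $Q(0)=\tau$, $A=[0,\tau]$ and $B=(\tau,\infty)$. As explained in \cite[Section 2.2]{SBM}, $Q(\cdot)$ leaves $A$ by a jump and re-enters it at the point $\tau$. It therefore fits the model above, with $D$ and $U$ linked through the overshoot.

\subsection{Known results}
Besides the basic properties of regularly varying functions \cite{BGT} and the convergence of types theorem, we use three facts.

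\paragraph{Relative stability} \cite[Section 8.8]{BGT}, \cite[VII.7]{Fel}.
The function $m_\xi$ is slowly varying if and only if $x\Pb(\xi>x)=o(m_\xi(x))$. In that case $(\xi_1+\dots+\xi_n)/x_n\to1$ in probability for i.i.d.\ copies of $\xi$, where $x_n/m_\xi(x_n)=n$. The sequence $x_n$ is regularly varying with index $1$. Hence, if $m$ is slowly varying and $k/n(t)\to u\in(0,\infty)$, then in probability
\begin{equation}\label{RS}
T_k/t\to u,\qquad N(t)/n(t)\to1,\qquad (t-T_{N(t)})/t\to0 .
\end{equation}
The last limit follows from the second and from $n(t)\Pb(C>\eps t)\to0$.

\paragraph{Renewal theorem} \cite[Cor.\ 2 and the sentence following it]{Uch}.
If $m$ is slowly varying, then
\begin{equation}\label{SRT}
m(x)\sum_{j\ge0}\Pb\big(T_j\in[x,x+h)\big)\to h\qquad(x\to\infty)
\end{equation}
for every $h>0$. In the arithmetic case $h$ must be a multiple of the span. For $\E C<\infty$ this is the classical renewal theorem.

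\paragraph{Domains of attraction} \cite[XVII.5]{Fel}.
Let $W$ be non-degenerate, and let $S_n$ be the partial sums of i.i.d.\ copies of $W$. Let $Z$ be a non-degenerate stable variable with index $\kappa\in(1,2]$ and mean zero. Then $S_n/\sigma_n\Rightarrow Z$ for some $\sigma_n>0$ if and only if $W$ has mean zero and lies in the domain of attraction of $Z$. In that case $\sigma_n$ is regularly varying with index $1/\kappa$. The Normal domain of attraction is characterized by slow variation of $v(x)=\E[W^2;|W|\le x]$. For a standard Normal limit, the admissible sequences $\sigma_n\to\infty$ are those with $\sigma_n^2\sim n\,v(\sigma_n)$.

\section{Overview of results}\label{sec:results}
Two effects compete in (\ref{dec}).
\begin{itemize}
\item[$\circ$] About $t/m(t)$ cycles are completed by time $t$. Long cycles in which $D$ and $U$ nearly balance make this number small, and so reduce the fluctuations of $S_{N(t)}(p)$.
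\item[$\circ$] The balance is restored only at the end of a cycle. If long cycles cover a non-negligible fraction of time, then $H_t(p)$ is large with non-negligible probability.
\end{itemize}
The threshold turns out to be the condition
\begin{equation}\label{M}
\lim_{t\to\infty}\frac{m(t^2)}{m(t)}=1 .
\end{equation}
As $m$ is monotone, (\ref{M}) is equivalent to slow variation of $u\mapsto m(e^u)$.

\subsection{Lower bound}
The first theorem does not assume that a limit law exists.

\begin{theorem}\label{thm:lower}
Assume {\rm(\ref{NP})}, and let $(a_t,b_t)$ be an interior normalization with $\alpha(t)-a_t=\OP(b_t)$.
\begin{itemize}
\item[{\rm(a)}] The function $m$ is slowly varying, and $\liminf_{t\to\infty} b_t\big/\sqrt{t/m(t)}>0$.
\item[{\rm(b)}] If moreover $b_t=O(t^\gamma)$ for some $\gamma<1$, then {\rm(\ref{M})} holds. Hence {\rm(\ref{intro})} holds for large $t$, with $\ell(u)$ a constant multiple of $m(e^u)$, and
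\begin{equation}\label{logbound}
b_t\,(\log t)^{\eps}/\sqrt t\to\infty\qquad\text{for every }\eps>0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Neither (\ref{NP}) nor interiority can be dropped. If $D=U$ has finite mean, then $\alpha(t)-t/2=\OP(1)$. If $D=1$ and $\Pb(U>x)=x^{-1/4}$ for $x\ge1$, then $\alpha(t)=\OP(t^{1/4})$.
\end{remark}

\subsection{Limit laws}

\begin{theorem}\label{thm:limit}
Assume {\rm(\ref{NP})}, and let $Z$ be a non-degenerate random variable.
\begin{itemize}
\item[{\rm(a)}] Suppose that $(\alpha(t)-a_t)/b_t\Rightarrow Z$ for an interior normalization. Then $Z$ is stable with some index $\kappa\in[1,2]$, we have $b_t=t^{1/\kappa+o(1)}$, and {\rm(\ref{logbound})} holds.
\item[{\rm(b)}] Let $Z$ be stable with index $\kappa\in(1,2]$ and mean zero. Such a normalization exists if and only if {\rm(\ref{M})} holds and
\begin{equation}\label{DA}
S_n(p)/\sigma_n\Rightarrow Z\qquad\text{for some $p\in(0,1)$ and some $\sigma_n>0$.}
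\end{equation}
In that case $b_t\sim\sigma_{n(t)}$ and $a_t=pt+o(b_t)$.
\end{itemize}
\end{theorem}

The index $\kappa=1$ does occur \cite[Thm.\ 3.2]{Cen}, but we give no criterion for it. For $\kappa=2$ interiority is automatic, and we obtain the exact range of the central limit theorem.

\begin{corollary}\label{cor:clt}
Assume {\rm(\ref{NP})}. There is a normalization with $(\alpha(t)-a_t)/b_t\Rightarrow\mathcal N(0,1)$ if and only if {\rm(\ref{M})} holds and, for some $p\in(0,1)$, the variable $W(p)$ has mean zero and $\E[W(p)^2;|W(p)|\le x]$ is slowly varying.
\end{corollary}

\subsection{Sharpness}
Call $b_t$ a {\it Gaussian scale} if $(\alpha(t)-a_t)/b_t\Rightarrow\mathcal N(0,1)$ for some $a_t$ and some law of $(D,U)$ satisfying (\ref{NP}).

\begin{theorem}\label{thm:sharp}
A positive function $b_t$ is a Gaussian scale if and only if
\begin{equation}\label{scales}
b_t^2\sim \frac{t\,\Lambda(t)}{\ell(\log t)}
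\end{equation}
for some positive, nondecreasing, slowly varying functions $\Lambda$ and $\ell$. Moreover:
\begin{itemize}
\item[{\rm(a)}] Every Gaussian scale, including $\sqrt t$, is attained with $a_t=t/2$ and $\E D=\E U=\infty$.
\item[{\rm(b)}] If $\Lambda=1$ and $\ell$ is unbounded, one can in addition have $|D-U|=2$.
\item[{\rm(c)}] If the scale is attained with $\E C<\infty$, or with $D$ and $U$ independent, then $\liminf b_t/\sqrt t>0$.
\end{itemize}
\end{theorem}

\paragraph{Example}
Let $R>0$, let $\zeta=\pm1$ be an independent fair sign, and put $D=R/2+1+\zeta$ and $U=R/2+1-\zeta$. Then $S_n(1/2)$ is a simple random walk. If $\Pb(R>x)\sim1/(x\log x)$, then $m(t)\sim\log\log t$, and
\[
\frac{\alpha(t)-t/2}{\sqrt{t/\log\log t}}\Rightarrow\mathcal N(0,1).
\]
If instead $\Pb(R>x)\sim1/(x(\log x)^{\eta})$ with $\eta<1$, then $m(t^2)/m(t)\to2^{1-\eta}$. In that case no normalization gives a Normal limit.

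\medskip
In all cases with infinite mean, the limit theorem holds without the strong law of large numbers.

\begin{proposition}\label{prop:slln}
If the conditions of Theorem {\rm\ref{thm:limit}(b)} hold and $\E C=\infty$, then $\alpha(t)/t\to p<1$ in probability, but $\limsup_{t\to\infty}\alpha(t)/t=1$ almost surely.
\end{proposition}

\subsection{Storage models}
\begin{corollary}\label{cor:levy}
In the model of Section {\rm\ref{sec:storage}}, the occupation time of $[0,\tau]$ has a standard Normal limit under some normalization if and only if $\rho<1$ and $\int_{(0,x]}y^2\,\Pi(\dd y)$ is slowly varying. In that case $\liminf b_t/\sqrt t>0$.
\end{corollary}

\section{Proof of the Lower Bound}\label{sec:lower}
We first show that concentration of $\alpha(t)$ forces $m$ to be slowly varying. We then show that the unfinished cycle is negligible on any scale that contains the fluctuations of both $\alpha(t)$ and the random walk. Theorem \ref{thm:lower} follows from these two statements.

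\subsection{Concentration forces slow variation}

\begin{lemma}\label{lem:sv}
If $\alpha(t)/a_t\to1$ and $\beta(t)/(t-a_t)\to1$ in probability, then $m$ is slowly varying.
\end{lemma}

\begin{proof}
Let $\Gamma(x)=Y_{\nu(x)}$, where $\nu(x)=\max\{k:X_k\le x\}$. This is the time spent in $B$ before the time spent in $A$ exceeds $x$. For $x,y>0$ we have
\[
\{\Gamma(x)<y\}=\{\alpha(x+y)>x\}=\{\beta(x+y)<y\}.
\]
We claim that, for each $\lambda>1$,
\begin{equation}\label{rect}
\min\big\{\Pb(\Gamma(2x)<y),\ \Pb(\Gamma(x)\ge\lambda y)\big\}\to0\qquad\text{as }x+y\to\infty .
\end{equation}
Put $t=\min\{2x+y,\,x+\lambda y\}$. If $t=2x+y$, the two events imply $\alpha(t)>2x$ and $\alpha(t)\le x$, respectively. If $t=x+\lambda y$, they imply $\beta(t)<y$ and $\beta(t)\ge\lambda y$. In both cases the hypothesis gives (\ref{rect}).

\medskip\noindent{\it Step 1: $m_D$ is slowly varying.}
Suppose not. Then $x\Pb(D>2x)\ge\delta m_D(x)$ for some $\delta>0$ along a sequence $x\to\infty$. Put $n=\lfloor x/(100\,m_D(x))\rfloor$, which tends to infinity. Eventually $n\Pb(D>2x)\ge\delta/200$. Also $\Pb(X_n>x)\le n\,m_D(x)/x\le0.01$.

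The events $\{X_k\le x,\ D_{k+1}>2x\}$, $0\le k<n$, are disjoint, and on the $k$-th one $\Gamma(x)=\Gamma(2x)=Y_k$. Let $G$ be uniform on $\{0,\dots,n-1\}$ and independent of the cycles. For every Borel set $I$ we obtain
\begin{equation}\label{mix}
\Pb\big(\Gamma(x)=\Gamma(2x)\in I\big)\ge\frac{\delta}{200}\big(\Pb(Y_G\in I)-0.01\big).
\end{equation}
Let $y$ be a median of $Y_G$; it is positive once $n\ge3$. By (\ref{mix}), both $\Pb(\Gamma(2x)<1.1y)$ and $\Pb(\Gamma(x)\ge y)$ stay bounded away from zero. By (\ref{rect}), both $\Pb(\Gamma(x)\ge1.2y)$ and $\Pb(\Gamma(2x)<0.8y)$ therefore tend to zero. Applying (\ref{mix}) again, we find that eventually
\[
\Pb(Y_G\notin I_0)\le0.03,\qquad I_0=[0.8y,1.2y].
\]
Let $G'$ be an independent copy of $G$. Then $Y_{G+G'}$ is a sum of two copies of $Y_G$, so $\Pb(Y_{G+G'}\ge1.6y)\ge0.94$. On the other hand, $\Pb(G+G'\ge n)\le1/2$ and $\Pb(G+G'=k)\le1/n$ for all $k$. Hence $\Pb(Y_{G+G'}\notin I_0)\le0.53$, a contradiction.

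\medskip\noindent{\it Step 2: $m_U$ is slowly varying.}
Otherwise $y\Pb(U>2y)\ge\delta m_U(y)$ for some $\delta>0$ along a sequence $y\to\infty$. With $n=\lfloor y/(10\,m_U(y))\rfloor$, eventually
\[
\Pb(Y_n>2y)\ge1-e^{-\delta/20},\qquad \Pb(Y_{5n}<y)\ge1/2 .
\]
By Step 1 there are $x_n$ such that $X_n/x_n\to1$ and $X_{5n}/x_n\to5$ in probability. Take $x=2x_n$. With probability tending to one, $\Gamma(x)\ge Y_n$ and $\Gamma(2x)\le Y_{5n}$. This contradicts (\ref{rect}) with $\lambda=2$.

\medskip
Finally, $\Pb(C>2x)\le\Pb(D>x)+\Pb(U>x)=o(m(x)/x)$, so $m$ is slowly varying.
\end{proof}

\subsection{The unfinished cycle}
The following estimate is proved in the appendix. Its constants do not depend on the step distribution, which allows $p$ to depend on $t$.

\begin{lemma}\label{lem:block}
There are universal constants $K$ and $K_\eps$, $\eps>0$, with the following property. Let $S_j$ be a random walk with generic step $W$, and suppose that $\Pb(|S_n|>s)\le1/8$ for some $n\ge1$ and $s>0$. Then
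\[
\Pb\Big(\max_{j\le k}|S_j|>\eps s\Big)\le K_\eps\frac kn\quad(k\ge1),\qquad\qquad n\,\E[W^2\wedge s^2]\le Ks^2 .
\]
\end{lemma}

In the rest of this subsection $m$ is slowly varying and $n=n(t)$. We consider $p=p(t)\in(0,1)$ and $L=L(t)\to\infty$ such that
\begin{equation}\label{L}
\Pb(|S_n(p)|>L)\le1/8\qquad\text{for large }t,
\end{equation}
and we drop $p$ from the notation. Let $\delta\in(0,1)$ and $k=\lfloor(1-\delta)n\rfloor$. By (\ref{RS}) and Lemma \ref{lem:block},
\begin{equation}\label{ans0}
\limsup_{t\to\infty}\Pb(|S_{N(t)}-S_k|>\eps L)\le2K_\eps\delta .
\end{equation}
The same bound holds for $S_n-S_k$. Letting $\delta\downarrow0$, as in Anscombe's theorem, gives
\begin{equation}\label{ans}
S_{N(t)}-S_n=\oP(L).
\end{equation}

\begin{lemma}\label{lem:age}
There is a constant $K_0$ with the following property. Fix $\delta\in(0,1)$, and let $J(D,U)$ be an interval, possibly empty, that depends measurably on the cycle. As $t\to\infty$, uniformly in $J$ and in $u\in[\delta t/2,t]$,
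\[
\Pb\Big(u-T_{N(u)}\in J(D_{N(u)+1},U_{N(u)+1})\Big)\le o(1)+\frac{K_0}{m(t)}\,\E\Big[\big(|J(D,U)|\wedge t\big)+1;\ J(D,U)\ne\emptyset\Big].
\]
\end{lemma}

\begin{proof}
By (\ref{RS}), the event $u-T_{N(u)}>u/2$ has probability $o(1)$. The remaining probability is at most
\[
\sum_{j\ge0}\Pb\big(u-T_j\in J(D_{j+1},U_{j+1})\cap[0,u/2]\big).
\]
Here $T_j$ is independent of $(D_{j+1},U_{j+1})$, and it must lie in a subinterval of $[\delta t/4,t]$ of length at most $|J|\wedge t$. By (\ref{SRT}) and slow variation, for large $t$ each unit interval in that range has renewal measure at most $K_0/m(t)$.
\end{proof}

\begin{proposition}\label{prop:last}
Assume {\rm(\ref{L})}, and suppose that $\alpha(t)-a_t=\OP(L)$ for some deterministic $a_t$. Then $W_t^*$, $H_t$ and $\alpha(t)-pt-S_n$ are all $\oP(L)$.
\end{proposition}

\begin{proof}
Fix $\eps,\delta\in(0,1)$ and $M\ge1$. Below, $u$ ranges over $[\delta t/2,t]$, while $p$ and $L$ keep their values at time $t$.

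\medskip\noindent{\it Step 1: the current cycle is nearly balanced.}
Apply Lemma \ref{lem:age} with $J=[0,C)$ if $|W|>\eps L$, and $J=\emptyset$ otherwise. Lemma \ref{lem:block} gives $\Pb(|W|>\eps L)\le K_\eps/n$. So, for every $\eta>0$,
\[
\sup_u\Pb(|W_u^*|>\eps L)\le o(1)+\frac{K_0}{m(t)}\Big((\eta t+1)\frac{K_\eps}{n}+t\,\Pb(C>\eta t)\Big)=K_0K_\eps\eta+o(1).
\]
As $\eta$ is arbitrary, the left-hand side tends to zero.

\medskip\noindent{\it Step 2: large values of $H_u$ are spread out.}
We show that, uniformly in $u$ and in intervals $I$ of length at most $4ML$,
\begin{equation}\label{spread}
\Pb(|H_u|>2\eps L,\ H_u\in I)\to0 .
\end{equation}
By Step 1 it suffices to consider cycles with $|W|\le\eps L$. Along a cycle, the function $h(x)=x\wedge D-px$ rises from $0$ with slope $1-p$, and then falls to $W$ with slope $-p$. Thus $|h(x)|>2\eps L$ means $h(x)>2\eps L$. This can happen only if $(1-p)D>2\eps L$, and then $pU>\eps L$ as well.

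Consider the linear piece with absolute slope $r\in\{1-p,p\}$. On it, the set $J$ of points $x$ with $h(x)\in I$ and $h(x)>2\eps L$ is an interval of length at most $4ML/r$. It is empty unless $C>\eps L/r$. With $y=(L/r)\wedge t$, Lemma \ref{lem:age} bounds the contribution of this piece by
\[
o(1)+K_0\,\frac{(4My+1)\,\Pb(C>\eps y)}{m(y)} .
\]
This tends to zero, because $y\ge L\wedge t\to\infty$ and $m$ is slowly varying. So (\ref{spread}) holds.

\medskip\noindent{\it Step 3: conclusion.}
Let $k=\lfloor(1-\delta)n\rfloor$. If $|\alpha(t)-a_t|\le ML$ and $|S_{N(t)}-S_k|\le L$, then by (\ref{dec}) the variable $H_t$ lies in the interval $I$ with center $a_t-pt-S_k$ and radius $2ML$. This interval is determined by the first $k$ cycles. With probability tending to one, $u=t-T_k$ lies in $[\delta t/2,t]$. On that event, given the first $k$ cycles, $H_t$ has the law of $H_u$. Therefore (\ref{ans0}) and (\ref{spread}) give
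\[
\limsup_{t\to\infty}\Pb(|H_t|>2\eps L)\le2K_1\delta+\limsup_{t\to\infty}\Pb(|\alpha(t)-a_t|>ML).
\]
Let $\delta\downarrow0$ and $M\to\infty$ to obtain $H_t=\oP(L)$. The last assertion now follows from (\ref{dec}) and (\ref{ans}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}[\textbf{Proof of part (a)}]
The hypotheses imply those of Lemma \ref{lem:sv}, so $m$ is slowly varying. Let $p_n\in(0,1)$ be a median of $X_n/T_n$. Then $0$ is a median of $S_n(p_n)$. Put
\[
s_n=\min\{s\ge0:\Pb(|S_n(p_n)|>s)\le1/8\}.
\]
The function $p\mapsto\E[W(p)^2\wedge1]$ is continuous on $[0,1]$, and it is positive by (\ref{NP}). Lemma \ref{lem:block} with $s=s_n\vee1$ therefore gives $s_n\ge c\sqrt n$ for some $c>0$ and all large $n$.

Apply Proposition \ref{prop:last} with $n=n(t)$, $p=p_n$ and $L=s_n\vee b_t$. It yields
\[
S_n(p_n)=a_t-p_nt+\OP(b_t)+\oP(L).
\]
Suppose that $b_t/s_n\to0$ along a sequence $t\to\infty$. Along it, $S_n(p_n)/s_n$ differs from a deterministic sequence by $\oP(1)$. Having median $0$, it tends to $0$ in probability. This contradicts $\Pb(|S_n(p_n)|>s_n/2)>1/8$. Hence $s_{n(t)}=O(b_t)$, which proves (a).
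\end{proof}

Since $L=O(b_t)$, we have also shown that, with $n=n(t)$,
\begin{equation}\label{key}
\alpha(t)-p_nt=S_n(p_n)+\oP(b_t),\qquad H_t(p_n)=\oP(b_t),\qquad W^*_t(p_n)=\oP(b_t).
\end{equation}

\begin{proof}[\textbf{Proof of part (b)}]
There is $c>0$ such that $X_n\ge cn$, $Y_n\ge cn$ and $T_n\le2t$ with probability tending to one. Hence, for large $t$,
\[
p_n\wedge(1-p_n)\ge\frac{cn}{2t}=t^{-o(1)} .
\]
If $X(t)\in A$, then $H_t(p_n)=(1-p_n)(t-T_{N(t)})$. If $X(t)\in B$, then $H_t(p_n)=W_t^*(p_n)+p_n(T_{N(t)+1}-t)$. Fix $\theta\in(\gamma\vee0,1)$. By (\ref{key}), the distance from $t$ to the set $\{T_j:j\ge0\}$ is at most $t^\theta/2$ with probability tending to one.

By Fubini's theorem, the times in $[0,t]$ that lie within $t^\theta/2$ of this set have Lebesgue measure $t-\oP(t)$. The $i$-th cycle contributes at most $C_i\wedge t^\theta$ to that measure. Using (\ref{RS}), we get for every $\delta\in(0,1)$
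\[
\Pb\Big(\sum_{i\le(1+\delta)n}\big(C_i\wedge t^\theta\big)\ge(1-\delta)t\Big)\to1 .
\]
Markov's inequality gives $\liminf m(t^\theta)/m(t)\ge(1-\delta)/(1+\delta)$. Hence $m(t^\theta)\sim m(t)$. Iterating, $m(t^{\theta^j})\sim m(t)$ for every $j$, and (\ref{M}) follows by monotonicity. The other assertions follow from part (a), since the slowly varying function $m(e^u)$ is $o(u^\eps)$ for every $\eps>0$.
\end{proof}

\section{Proof of the Limit Theorem}\label{sec:limit}
The centering $a_t$ is unknown. We remove this difficulty by passing to the ratio $X_n/T_n$, which does not involve $p$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limit}}]
Suppose first that $(\alpha(t)-a_t)/b_t\Rightarrow Z$ for an interior normalization. Then $m$ is slowly varying and (\ref{key}) holds. Put
\[
\sigma_n=b_{t_n},\qquad q_n=a_{t_n}/t_n,\qquad w_n=\sigma_n/t_n .
\]
Interiority gives $w_n\to0$, and $q_n\in(0,1)$ for large $n$. By (\ref{key}) at $t=t_n$,
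\begin{equation}\label{walk}
\frac{S_n(p_n)}{\sigma_n}-\frac{q_n-p_n}{w_n}\Rightarrow Z .
\end{equation}
The first term has median $0$. So the second term is bounded, and the first is tight. Now use $X_n/T_n-p=S_n(p)/T_n$ and $T_n/t_n\to1$, first with $p=p_n$ and then with $p=q_n$. This gives
\begin{equation}\label{ratio}
\frac{X_n/T_n-q_n}{w_n}\Rightarrow Z,\qquad\qquad\frac{S_n(q_n)}{\sigma_n}\Rightarrow Z .
\end{equation}

\medskip\noindent{\it The limit is stable.}
By the second relation, $Z$ is a limit of sums of $n$ i.i.d.\ terms. It is therefore infinitely divisible, and $S_k(q_n)/\sigma_n\Rightarrow Z(u)$ whenever $k/n\to u\in(0,\infty)$. Here $Z(\cdot)$ is the L\'evy process with $Z(1)\stackrel{\rm d}{=}Z$; see \cite[XVII.1]{Fel}. Since $T_k/t_n\to u$, we have both
\[
\frac{X_k/T_k-q_n}{w_n}\Rightarrow\frac{Z(u)}u\qquad\text{and}\qquad\frac{X_k/T_k-q_k}{w_k}\Rightarrow Z .
\]
By convergence of types, every $Z(u)$ has the same type as $Z$. So $Z$ is stable, with some index $\kappa\in(0,2]$. The same theorem shows that, whenever $k/n\to u$,
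\begin{equation}\label{types}
\frac{w_k}{w_n}\to u^{1/\kappa-1},\qquad\frac{q_k-q_n}{w_n}\to d(u),\qquad\text{where }\ \frac{Z(u)}u\stackrel{\rm d}{=}u^{1/\kappa-1}Z+d(u).
\end{equation}
Thus $w_n$ is regularly varying with index $1/\kappa-1$. As $w_n\to0$, we have $\kappa\ge1$. Also $\sigma_n=w_nt_n$ is regularly varying with index $1/\kappa$.

For general $t$, (\ref{key}) gives $(S_n(p_n)+p_nt-a_t)/b_t\Rightarrow Z$ with $n=n(t)$. Comparison with (\ref{walk}) shows that $b_t\sim\sigma_{n(t)}=t^{1/\kappa+o(1)}$. If $\kappa=1$, then (\ref{logbound}) is immediate. If $\kappa>1$, Theorem \ref{thm:lower}(b) gives both (\ref{logbound}) and (\ref{M}). This proves (a).

\medskip\noindent{\it Necessity in {\rm(b)}.}
It remains to prove (\ref{DA}). Since $\E Z=0$, taking means in (\ref{types}) gives $d(u)=0$. As (\ref{types}) holds along arbitrary sequences with $k/n\to u$,
\[
\max_{n\le k\le2n}|q_k-q_n|=o(w_n).
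\]
Moreover $w_{2n}/w_n\to2^{1/\kappa-1}<1$. Summing over dyadic blocks shows that $q_n$ converges to some $p\in[0,1]$, with $q_n-p=o(w_n)$. By (\ref{ratio}),
\[
\frac{S_n(p)}{\sigma_n}=\frac{S_n(q_n)}{\sigma_n}+\frac{q_n-p}{w_n}\,\frac{T_n}{t_n}\Rightarrow Z .
\]
In particular $\E W(p)=0$. Since $W(0)>0>W(1)$, we have $p\in(0,1)$.

\medskip\noindent{\it Sufficiency in {\rm(b)}.}
Assume (\ref{M}) and (\ref{DA}). Then $m$ is slowly varying, and (\ref{L}) holds with $L$ a large multiple of $\sigma_{n(t)}$. By (\ref{ans}), $S_{N(t)}(p)/\sigma_{n(t)}\Rightarrow Z$. Put $y=t^{1/4}$, and apply Lemma \ref{lem:age} with $u=t$ and $J=(y,C)$. This gives
\[
\Pb(t-T_{N(t)}>y)\le o(1)+K_0\,\frac{m(t+y)-m(y)+\Pb(C>y)}{m(t)} ,
\]
which tends to zero by (\ref{M}). Now $|H_t(p)|\le t-T_{N(t)}$ and $\sigma_{n(t)}=t^{1/\kappa+o(1)}$. Hence (\ref{dec}) gives
\[
(\alpha(t)-pt)/\sigma_{n(t)}\Rightarrow Z .
\]
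This normalization is interior. The final assertion of (b) follows from convergence of types.
\end{proof}

\section{Proofs of the Sharpness Results}\label{sec:sharp}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
Let $b_t$ be a Gaussian scale. By Theorem \ref{thm:limit}(b),
\[
b_t^2\sim\sigma_{n(t)}^2\sim \frac{t\,v(\sigma_{n(t)})}{m(t)},\qquad v(x)=\E[W(p)^2;|W(p)|\le x].
\]
We may take $\sigma_n$ nondecreasing. Then (\ref{scales}) holds with $\Lambda(t)=v(\sigma_{n(t)})$ and $\ell(u)=m(e^u)$. If $\E C<\infty$, then $\ell$ is bounded. If $D$ and $U$ are independent, integrability of $(1-p)D-pU$ implies $\E C<\infty$, by Fubini's theorem. This proves (c).

For the converse we use the following construction. Let $f$ be nondecreasing, unbounded and slowly varying; we may take it right-continuous. For $j\in\{1,2\}$ and large $x_0$, the measure $x^{-j}\,\dd f(x)$ on $(x_0,\infty)$ has mass at most one. Placing the remaining mass at $x_0$ gives the law of a positive variable $\xi$ with
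\[
\E[\xi^j;\xi\le x]\sim f(x).
\]
For $j=1$, Potter's bounds and dominated convergence also give
\[
x\Pb(\xi>x)=\int_1^\infty\big(f(xz)-f(x)\big)z^{-2}\,\dd z=o(f(x)),
\]
so that $m_\xi\sim f$.

Now let $b_t$ satisfy (\ref{scales}). We may assume that $\ell$ is unbounded: otherwise multiply $\ell(u)$ by $\log u$ and $\Lambda(t)$ by $\log\log t$. By the construction with $j=1$, choose $R>0$ with $m_R(x)\sim\ell(\log x)$.

The function $b_t$ is asymptotic to a regularly varying function of index $1/2$. Let $g$ be a nondecreasing asymptotic inverse of it. Then $v=\Lambda\circ g$ is nondecreasing and slowly varying, and $v(b_t)\sim\Lambda(t)$. Choose a symmetric variable $W$, independent of $R$, with $\E[W^2;|W|\le x]\sim v(x)$. If $\Lambda$ is unbounded, this is possible by the construction with $j=2$. If $\Lambda$ is bounded, take $W=\pm\sqrt{\Lambda(\infty)}$. In both cases $\E|W|<\infty$. Define
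\[
D=R/2+2W^+,\qquad U=R/2+2W^- .
\]
Then $W(1/2)=W$ takes both signs, so (\ref{NP}) holds. Also $\E D=\E U=\infty$. Since $C=R+2|W|$, we have $m(t)\sim m_R(t)\sim\ell(\log t)$, so (\ref{M}) holds. Finally $n(t)v(b_t)\sim b_t^2$, which means that $b_t\sim\sigma_{n(t)}$. Theorem \ref{thm:limit}(b) gives
\[
(\alpha(t)-t/2)/b_t\Rightarrow\mathcal N(0,1).
\]
This proves the converse and (a). In case (b) we have $|W|=1$, so $|D-U|=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:slln}}]
Convergence in probability follows from Theorem \ref{thm:limit}(b). For the second claim we need the classical fact that a single term of an infinite-mean sum repeatedly dominates its predecessors. We include the short argument.

For every $y>0$ we have $(C\wedge y)/m(y)\le C/m(C)$. The left-hand side has mean $1$ and tends to $0$ almost surely as $y\to\infty$. By dominated convergence, $\E[C/m(C)]=\infty$. Since $\#\{n\ge2:t_n<x\}\ge x/m(x)-2$, it follows that $\sum_n\Pb(C>Mt_n)=\infty$ for every $M\ge1$.

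Hence the independent events $E_n=\{C_{n+1}>Mt_n\}$ occur infinitely often almost surely. The event $F_n=\{T_n\le2t_n\}$ is independent of $(E_k)_{k\ge n}$. Split according to the last $n\in[n_0,n_1]$ for which $E_n$ occurs, and let $n_1\to\infty$. This gives
\[
\Pb\Big(\bigcup_{n\ge n_0}(E_n\cap F_n)\Big)\ge\inf_{n\ge n_0}\Pb(F_n),
\]
and the right-hand side tends to $1$ as $n_0\to\infty$. As $M$ is arbitrary, $\limsup C_{n+1}/T_n=\infty$ almost surely.

Now $D_{n+1}=pC_{n+1}+W_{n+1}(p)$, and $W_{n+1}(p)=o(n)=o(T_n)$ almost surely by integrability. So $\limsup D_{n+1}/T_n=\infty$. At $t=T_n+D_{n+1}$ we have $\alpha(t)/t\ge D_{n+1}/(T_n+D_{n+1})$, which proves the claim.
\end{proof}

\section{Proof of the result on storage models}\label{sec:levy}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:levy}}]
For a measure $\mu$ on $(0,\infty)$ with finite first moment, put
\[
g_\mu(s)=\int(e^{-sx}-1+sx)\,\mu(\dd x)=s\int_0^\infty(1-e^{-sx})\,\mu(x,\infty)\,\dd x .
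\]
We write $g_\xi$ when $\mu$ is the law of $\xi$. The function $g_\mu''$ is the Laplace transform of $x^2\mu(\dd x)$. By Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{BGT}, $\int_{(0,x]}y^2\mu(\dd y)$ is slowly varying if and only if $g_\mu$ is regularly varying at $0$ with index $2$.

The net input has Laplace exponent $\phi(s)=(1-\rho)s+g_\Pi(s)$; let $\psi$ be its inverse. Over some fixed length of time, the net input exceeds $\tau$ with positive probability. So $D$ has a geometrically bounded tail. Let $V=Q(D)-\tau>0$ be the overshoot. The standard first passage formula, also used in the proof of \cite[Prop.\ 3.3]{SBM}, reads
\begin{equation}\label{pass}
\E[e^{-\theta U}\mid D,V]=e^{-\psi(\theta)V}.
\end{equation}
As $\psi$ is not linear, $U$ is not determined by $D$, and (\ref{NP}) holds. If $\rho=1$, then $\psi'(0+)=\infty$, so $\E U=\infty$. No $W(p)$ with $p\in(0,1)$ is then integrable, and Corollary \ref{cor:clt} rules out a Normal limit.

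Let $\rho<1$. The compensation formula gives $\Pb(V>x)=\E\int_0^D\Pi(x+\tau-Q(s),\infty)\,\dd s$. Therefore
\[
\E D\;\Pi(x+\tau,\infty)\le\Pb(V>x)\le\E D\;\Pi(x,\infty).
\]
It follows that $\E V<\infty$, and that
\[
\E D\,\big(g_\Pi(s)-\rho\tau s^2\big)\le g_V(s)\le\E D\,g_\Pi(s).
\]
By (\ref{pass}), $\E U=\E V/(1-\rho)<\infty$. So (\ref{M}) holds, and $W(p)$ has mean zero exactly for $p=\E D/\E C$. With $s=\psi(\theta)$, (\ref{pass}) also gives
\begin{equation}\label{gU}
g_U(\theta)=g_V(s)+\E U\,g_\Pi(s)=\E C\,g_\Pi(s)+O(s^2),
\end{equation}
and $s\sim\theta/(1-\rho)$ as $\theta\downarrow0$.

If $\int x^2\,\Pi(\dd x)<\infty$, then (\ref{gU}) gives $\E U^2<\infty$, and Corollary \ref{cor:clt} yields a Normal limit. Otherwise $g_\Pi(s)/s^2\to\infty$. Then (\ref{gU}) shows that $\E U^2=\infty$, and that $U$ lies in the Normal domain of attraction if and only if $\int_{(0,x]}y^2\,\Pi(\dd y)$ is slowly varying. In this case any norming sequence for $U$ or $W(p)$ is of larger order than $\sqrt n$, while $X_n-n\E D=\OP(\sqrt n)$. So $W(p)$ lies in that domain if and only if $U$ does. The criterion now follows from Corollary \ref{cor:clt}, and the bound on $b_t$ from Theorem \ref{thm:sharp}(c).
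\end{proof}

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:block}}]
By scaling we may take $s=1$. Let $\varphi$ be the characteristic function of $W$. For $|z|\le1/4$,
\[
|\varphi(z)^n-1|\le|z|+2\,\Pb(|S_n|>1)\le1/2 .
\]
On this interval the continuous logarithm of $\varphi$ therefore satisfies $n|\log\varphi(z)|\le\log2$. Its real part is nonpositive, so
\begin{equation}\label{cf}
|1-\varphi(z)|\le1/n\qquad(|z|\le1/4).
\end{equation}
The identity $1-e^{2{\rm i}x}=2(1-e^{{\rm i}x})-(1-e^{{\rm i}x})^2$, together with $|1-e^{{\rm i}x}|^2=2(1-\cos x)$, gives
\[
|1-\varphi(2z)|\le4|1-\varphi(z)| .
\]
Hence $|1-\varphi(z)|\le K'_\eps/n$ for $|z|\le6/\eps$, where $K'_\eps$ depends only on $\eps$. By the truncation inequality for characteristic functions,
\[
\Pb(|S_j|\ge\eps/3)\le2\sup_{|z|\le6/\eps}|1-\varphi(z)^j|\le2K'_\eps\,j/n .
\]
Etemadi's inequality, $\Pb(\max_{j\le k}|S_j|\ge\eps)\le3\max_{j\le k}\Pb(|S_j|\ge\eps/3)$, gives the first claim.

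For the second claim, use $1-\cos x\ge x^2/3$ for $|x|\le1$. With (\ref{cf}) at $z=1/4$ this gives $\E[W^2;|W|\le1]\le48/n$. The first claim gives $\Pb(|W|>1)\le K_1/n$. Adding the two bounds completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels (1987). {\it Regular Variation}. Cambridge University Press.
\bibitem{Cen} P. C\'enac, A. Le Ny, B. de Loynes and Y. Offret (2016). Persistent random walks. II. Functional scaling limits. arXiv:1612.00238.
\bibitem{DK} D.~A. Darling and M. Kac (1957). On occupation times for Markoff processes. {\it Trans. Amer. Math. Soc.} 84, 444--458.
\bibitem{Eri} K.~B. Erickson (1970). Strong renewal theorems with infinite mean. {\it Trans. Amer. Math. Soc.} 151, 263--291.
\bibitem{Fel} W. Feller (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
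\bibitem{GW93} P.~W. Glynn and W. Whitt (1993). Limit theorems for cumulative processes. {\it Stochastic Process. Appl.} 47, 299--314.
\bibitem{GW02} P.~W. Glynn and W. Whitt (2002). Necessary conditions in limit theorems for cumulative processes. {\it Stochastic Process. Appl.} 98, 199--209.
\bibitem{Jan} S. Janson (2023). On a central limit theorem in renewal theory. arXiv:2305.13229.
\bibitem{Kas} Y. Kasahara (1977). Limit theorems of occupation times for Markov processes. {\it Publ. RIMS Kyoto Univ.} 12, 801--818.
\bibitem{Kes} H. Kesten (1962). Occupation times for Markov and semi-Markov chains. {\it Trans. Amer. Math. Soc.} 103, 82--112.
\bibitem{Lam} J. Lamperti (1958). An occupation time theorem for a class of stochastic processes. {\it Trans. Amer. Math. Soc.} 88, 380--387.
\bibitem{SBM} N.~J. Starreveld, R. Bekker and M. Mandjes (2016). Occupation times of alternating renewal processes with L\'evy applications. arXiv:1602.05131.
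\bibitem{Tak59} L. Tak\'acs (1959). On a sojourn time problem in the theory of stochastic processes. {\it Trans. Amer. Math. Soc.} 93, 531--540.
\bibitem{Tak74} L. Tak\'acs (1974). Sojourn time problems. {\it Ann. Probab.} 2, 420--431.
\bibitem{Uch} K. Uchiyama (2020). A renewal theorem for relatively stable variables. {\it Bull. London Math. Soc.} 52; arXiv:1911.10889.
\end{thebibliography}

\end{document}
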